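\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\numberwithin{equation}{section}
\newcommand{\TV}{\mathrm{TV}}
\DeclareMathOperator{\avg}{avg}

\title{The Information Threshold for Transforming Sparse Mixture Models\\ with Measurement Errors into Linear Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines when a contaminated sample from a sparse mixture can be converted into data from a Gaussian linear model, and back, in the sense of Le Cam. The dictionary size $W$ is much larger than the sample size $n$, and the $s$-sparse mixtures lie in an $o(n^{-1/4})$ neighbourhood of a background density. The answer is governed by $R=n\log N/W$, where $N$ is the number of distinguishable values of one observation. For typical dictionaries, the Le Cam distance tends to $0$ if $R\ge(1/4+\eta)\log s$. For every well-conditioned dictionary, it tends to $1$ if $R\le(1/4-\eta)\log s$. When $R$ is bounded, we find the exact exchange rates for typical dictionaries: $n$ mixture observations yield $n(1-e^{-2R})$ Gaussian observations, and they cost $n/(1-e^{-2R})$. The optimal transformation is explicit. For random Fourier dictionaries with $W\ge n^3$, it does not require the law of the measurement errors.
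\end{abstract}

\tableofcontents

\section{Introduction}

Mixture models describe a heterogeneous population as a combination of simpler ones. In high-dimensional applications the components come from a dictionary of $W$ candidate densities. The number $W$ may far exceed the sample size $n$, and only $s$ candidates are present. \citet{Bunea10} introduced the $\ell_1$-penalized SPADES estimator for this problem, and \citet{Bertin11} studied a Dantzig version. \citet{Yang19} considered data with measurement errors and proposed a weighted Elastic-net.

These methods imitate sparse linear regression, and so do their guarantees. It is natural to ask whether the two problems are in fact the same. If they were, all risk bounds, tests and confidence sets could be carried from one to the other. \citet[Section 2.3]{Yang19} raise this question and answer it negatively. Their argument rules out one particular regression, with a constant response and design $(h_j(X_i))$. It leaves open whether some other transformation of the data succeeds.

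The theory of \citet{LeCam86} makes the question precise. \citet{Nussbaum96} proved that density estimation on an interval is asymptotically equivalent to Gaussian white noise when the smoothness exceeds $1/2$. This condition is necessary \citep{BrownZhang98}, and explicit maps and sharp rates are given by \citet{Brown04} and \citet{Ray18}. For a multinomial model with $W$ cells, \citet{Carter02} obtains equivalence when $W\log W=o(\sqrt n)$. Recently, \citet{Jirak26} treated additive regression with a growing number of covariates. These results rest on smoothness or on a dimension well below $n$. None covers $W\gg n$ nearly orthogonal components of equal status.

We show that in this regime the answer is decided by counting bits. Suppose that one observation has $N$ distinguishable values, so that the sample holds $n\log N$ nats. For mixtures near a background density, the transition occurs at
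\[
n\log N=\tfrac14\,W\log s .
\]
Below this level, both directions fail for every well-conditioned dictionary. This confirms the conclusion of \citet{Yang19} for data of fixed dimension with smooth errors. Above it, both directions succeed for typical dictionaries, although $W\gg n$. We also determine how many observations must be given up below the threshold. To our knowledge, no threshold of this kind was known for asymptotic equivalence.

The proofs borrow from information theory. The exchange rate is given by the Gaussian rate-distortion function of \citet{Shannon59}. The positive results use soft covering \citep{Wyner75,HanVerdu93}, with a truncation over subsets as in multiple-access resolvability \citep{Steinberg98} and doubly exponential concentration as in \citet{Cuff16}. The vector of empirical coefficients plays the role of a codeword in a sparse regression code, and such codes are known to attain the rate-distortion function \citep{Venkat17}. The memory needed to store an experiment of fixed dimension was studied by \citet{HayashiTan18}. The new step is to relate Le Cam deficiency to distortion, in both directions and at the scale $s^{-1/2}$.

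Section 2 describes the two models. Section 3 states the main theorems, and Section 4 combines them into a sharp threshold for two families of dictionaries. Section 5 discusses their scope. All proofs are in the Appendix.

\section{Density Estimation and Linear Models}

\subsection{Mixture models}

Let $h_0$ be a background density and $h_1,\dots,h_W$ a dictionary of densities on $\mathcal X$, which is $\mathbb R^d$, a torus or a finite abelian group. The latent variables $Z_1,\dots,Z_n$ are i.i.d.\ with density
\[
h_\beta=\Big(1-\sum_{j=1}^W\beta_j\Big)h_0+\sum_{j=1}^W\beta_jh_j .
\]
We observe $X_i=Z_i+\varepsilon_i$, where the errors are i.i.d.\ and independent of the $Z_i$. Let $\mu$ be the law of $X_1$ when $\beta=0$. All objects may depend on $n$, except the constants $L\ge1$ and $\rho_0,\eta\in(0,1)$.

\begin{itemize}
\item (H.1): The $j$-th contaminated component has a $\mu$-density $g_j\le L$. We write $g_j=1+\lambda_j\varphi_j$, where $\lambda_j\in\mathbb R$ and $\int\varphi_j\,d\mu=0$.
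\end{itemize}

The $\varphi_j$ will have nearly unit norm, so $\lambda_j$ measures how much of the component survives the errors. Put $\theta_j=\lambda_j\beta_j$ and $b=\sqrt n\,\theta$. The law $P_\beta$ of $X_1$ has $\mu$-density $1+f$, where $f=\sum_j\theta_j\varphi_j$ takes values in $[-1,L]$. With $|\cdot|$ the Euclidean norm, the parameter set is
\[
\mathcal B=\Big\{\beta\ge0:\ \sum_j\beta_j\le1,\quad \#\{j:\beta_j\ne0\}\le s,\quad |b|^2\le K\Big\}.
\]
The mixture experiment is $\mathcal E_n=(P_\beta^n:\beta\in\mathcal B)$.

\begin{itemize}
\item (H.2): $W/(n\log^2W)\to\infty$, $\ \log\log W=o(\log s)$, $\ s\log^{3/2}W=o(\sqrt n)$, and $s\le K=o(\sqrt n)$.
\end{itemize}

For example, (H.2) allows $W=n^{c_1}$ and $s=n^{c_2}$ for any $c_1>1$ and $0<c_2<1/2$. It also allows $K\gg s\log W$, so that $\mathcal B$ covers the scale $\theta_j\asymp\sqrt{\log W/n}$ of support recovery. If the errors are so strong that $\max_j|\lambda_j|=o(n^{-1/4})$, then $\mathcal B$ can be taken to contain all $s$-sparse mixtures.

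\subsection{The linear model}

Let $\Psi=(\int\varphi_j\varphi_k\,d\mu)_{j,k}$ be the Gram matrix. For $m>0$, the experiment $\mathcal G_m$ consists in observing
\begin{equation}\label{eq:lin}
y=\Psi^{1/2}\,\mathrm{diag}(\lambda_1,\dots,\lambda_W)\,\beta+m^{-1/2}\xi,\qquad \xi\sim\mathcal N(0,I_W),\quad\beta\in\mathcal B .
\end{equation}
This is the white noise model with drift $1+f$, reduced by sufficiency. At $\beta=0$ it has the Fisher information of $m$ mixture observations. Its least squares criterion is $-2\theta^T\Psi^{1/2}y+\theta^T\Psi\theta$. The SPADES contrast in $L_2(\mu)$ has the same form, $-2\theta^TS/\sqrt n+\theta^T\Psi\theta$, where
\[
S_j=n^{-1/2}\sum_{i=1}^n\varphi_j(X_i),\qquad j=1,\dots,W .
\]

\subsection{What does it mean to transform one model into the other?}

For experiments $\mathcal E=(\mathbb P_\beta)$ and $\mathcal F=(\mathbb Q_\beta)$, the deficiency is
\[
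\delta(\mathcal E,\mathcal F)=\inf_{\mathsf M}\sup_{\beta\in\mathcal B}\TV(\mathsf M\mathbb P_\beta,\mathbb Q_\beta)\in[0,1].
\]
Here $\mathsf M$ runs over all Markov kernels, that is, over all randomized transformations that do not use $\beta$. For any loss with values in $[0,1]$, every procedure in $\mathcal F$ can be imitated in $\mathcal E$ with an excess risk of at most $\delta(\mathcal E,\mathcal F)$.

We allow the transformation to waste observations. For an efficiency $\rho=\rho_n\in[\rho_0,1]$, set
\[
\delta_n^{+}=\delta(\mathcal E_n,\mathcal G_{\rho n}),\qquad \delta_n^{-}=\delta(\mathcal G_{n/\rho},\mathcal E_n).
\]
When $\rho=1$, the larger of the two is the Le Cam distance. Our results compare the available and the required number of nats per dictionary element,
\begin{equation}\label{eq:rates}
R=\frac{n\log N}{W},\qquad R_*=\frac12\log\frac1{1-\rho+s^{-1/2}} .
\end{equation}
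The number $N$ is specified in each theorem. Note that $R_*=\frac14\log s$ when $\rho=1$.

\section{The Threshold for Sparse Mixtures}

This section has three main results. Theorem \ref{th:neg} is the impossibility statement. Theorems \ref{th:pos} and \ref{th:walsh} show that it is attained.

\subsection{Below the threshold: every dictionary}

We use a minimal eigenvalue assumption, as in \citet{Bunea10} and \citet{Yang19}, together with a bound on the resolution of the data.

\medskip\noindent\textbf{Condition (A):}
\begin{enumerate}
\item[(i)] The eigenvalues of $\Psi$ lie in $[1/L,L]$. For all $j$, $|\Psi_{jj}-1|\le1/n$ and $\int e^{|\varphi_j|}d\mu\le L$.
\item[(ii)] $\min_j|\lambda_j|\ge s/\sqrt n$.
\item[(iii)] Some measurable map $x\mapsto\bar x$ with at most $N$ values satisfies $|\varphi_j(x)-\varphi_j(\bar x)|\le1/n$ for all $j$ and $x$.
\end{enumerate}

Part (ii) says that $s$ components at the noise level fit into one mixture. Part (iii) is automatic if $\mathcal X$ has $N$ points.

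\begin{theorem}\label{th:neg}
Assume (H.1), (H.2) and Condition (A). If
\[
R\le(1-\eta)R_*+\frac1{2W}\log\det\Psi ,
\]
then $\delta_n^+\to1$ and $\delta_n^-\to1$.
\end{theorem}

The determinant term is bounded, so it is negligible when $\rho\to1$. Smooth measurement errors limit the resolution whatever the dictionary is, which gives the next statement.

\begin{corollary}\label{cor:torus}
Let $\mathcal X=\mathbb R^d/\mathbb Z^d$, $h_0=1$ and $h_j\le L$. Suppose that the error density $q$ satisfies $\sum_{l\le d}\|\partial_lq\|_1\le n^L$. Assume (H.1), (H.2) and parts (i) and (ii) of Condition (A). If $nd\log n=o(W\log s)$, and in particular if $d$ is fixed, then $\delta(\mathcal E_n,\mathcal G_n)\to1$ and $\delta(\mathcal G_n,\mathcal E_n)\to1$.
\end{corollary}

\subsection{Above the threshold: typical dictionaries}

We now draw the dictionary at random and then hold it fixed. The next condition says that the contaminated components are independent random fields with a short range of dependence.

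\medskip\noindent\textbf{Condition (B):} The $\lambda_j$ all equal a non-random $\lambda$. There are measurable sets $C_1,\dots,C_N\subset\mathcal X$ and independent random elements $\zeta_{jz}$, $j\le W$, $z\le N$, with the following properties.
\begin{enumerate}
\item[(i)] $\varphi_j(x)$ is a measurable function of $x$ and $(\zeta_{jz}:x\in C_z)$, and (H.1) holds for all values of the $\zeta_{jz}$.
\item[(ii)] Every $\varphi_j(x)$ has the same law $\nu$, with mean $0$, variance $1$ and $\int e^{2|t|}\nu(dt)\le L$.
\item[(iii)] Call two points neighbours if they lie in a common $C_z$. The neighbours of any point have $\mu$-measure at most $1/N_1$, where $N_1=N^{1-o(1)}$.
\end{enumerate}

\begin{theorem}\label{th:pos}
Assume (H.2) and Condition (B). If $R\ge(1+\eta)R_*$, then $\delta_n^+\to0$ and $\delta_n^-\to0$ in probability over the dictionary.
\end{theorem}

The transformations are explicit. Put
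\begin{equation}\label{eq:U}
\rho_1=\rho-\frac{s^{-1/2}}{\log W},\qquad v=1+\sigma^2=\frac1{\rho_1},\qquad U=S+\sigma\xi ,
\end{equation}
where $\xi\sim\mathcal N(0,I_W)$ is artificial noise. From the sample we output $U/\sqrt v$, with two small coordinatewise corrections given in Lemma \ref{lem:one}. In the other direction, we treat the rescaled Gaussian data as a value of $U$. We then draw a sample from the conditional law of $(X_1,\dots,X_n)$ given $U$ under $\beta=0$.

\medskip\noindent\textbf{Remark:} The constant $1/4$ can be understood as follows. Take $\rho=1$ and $|b|^2\approx s$. For $U$ to look Gaussian, the sample must supply about $\frac W2\log(1/\sigma^2)$ nats. If the noise had to leave the log-likelihood term $b^TS$ unchanged, as in a coupling argument, we would need $\sigma^2\ll1/s$ and the constant would be $1/2$. But rescaling by $\sqrt v$ restores the variance and moves the mean by only about $\sigma^2\sqrt s$. Hence $\sigma^2\ll s^{-1/2}$ suffices. Theorem \ref{th:neg} shows that no other transformation does better.

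\subsection{Fourier dictionaries and unknown errors}

In Theorem \ref{th:pos}, the functions $\varphi_j$ depend on the error law. For a Fourier dictionary they do not. Let $\mathcal X=\{0,1\}^d$ with addition modulo $2$, let $N=2^d$, and take the following densities with respect to the uniform law:
\begin{equation}\label{eq:walsh}
h_0=1,\qquad h_j=1+\varphi_j,\qquad \varphi_j(x)=(-1)^{k_j\cdot x}.
\end{equation}
For every error law, $\mu$ is uniform and (H.1) holds with $\lambda_j=E\varphi_j(\varepsilon_1)$.

\begin{theorem}\label{th:walsh}
Let $k_1,\dots,k_W$ be independent and uniform on $\{0,1\}^d$. Assume (H.2), $W\ge n^3$ and $R\ge(1+\eta)R_*$. Then $\delta_n^+\to0$ and $\delta_n^-\to0$ in probability, uniformly over all error laws. The two transformations do not depend on the error law.
\end{theorem}

\section{Examples and Exact Exchange Rates}

\emph{Random sign dictionaries.} Let $\mathcal X$ be an abelian group of order $N$, for instance a periodic grid in dimension $d$. Fix $z_0\ne0$ and let the $\zeta_{jz}$ be independent random signs. With respect to the uniform law, put
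\[
h_0=1,\qquad h_j(z)=1+\tfrac12(\zeta_{jz}-\zeta_{j,z+z_0}).
\]
Let the errors have a mass function $q$ supported on $N^{o(1)}$ points, and write $w(x)=\frac12\{q(x)-q(x+z_0)\}$. Then
\[
g_j(x)=1+\sum_zw(x-z)\zeta_{jz},
\]
and we take $\lambda_j=\lambda=\{\sum_xw(x)^2\}^{1/2}$.

\emph{Random Fourier dictionaries.} These are the dictionaries of Theorem \ref{th:walsh}, with $W\ge n^3$. For instance, if each bit is flipped independently with probability $O(1/d)$, then all $\lambda_j$ stay bounded away from zero.

\begin{corollary}\label{cor:sharp}
Consider either family. Assume (H.2), $N\ge W^7$ and $\min_j|\lambda_j|\ge s/\sqrt n$. The following limits hold in probability over the dictionary.
\begin{enumerate}
\item Both $\delta(\mathcal E_n,\mathcal G_n)$ and $\delta(\mathcal G_n,\mathcal E_n)$ tend to
\[
\begin{cases}0,&\text{if } n\log N\ge(\frac14+\eta)W\log s,\\[2pt]
1,&\text{if } n\log N\le(\frac14-\eta)W\log s.\end{cases}
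\]
\item Let $R\to R_0\in(0,\infty)$ and let $\rho$ be fixed. Both $\delta(\mathcal E_n,\mathcal G_{\rho n})$ and $\delta(\mathcal G_{n/\rho},\mathcal E_n)$ tend to $0$ if $\rho<1-e^{-2R_0}$, and to $1$ if $\rho>1-e^{-2R_0}$.
\end{enumerate}
\end{corollary}

Part 2 shows that the conversion is irreversible for bounded $R$: the same fraction $e^{-2R_0}$ is lost in each direction.

\section{Summary and Discussions}

For $W\gg n$ and a typical dictionary, a sparse mixture can be exchanged for its linear model when the sample holds more than $\frac14W\log s$ nats, and cannot when it holds fewer. Above the threshold, every decision problem on $\mathcal B$ with bounded loss has the same asymptotic risks in both models. This includes support recovery and the tests on mixture weights that \citet{Yang19} propose for future study.

The results have the following limits.
\begin{itemize}
\item The positive theorems are local, with $|\theta|=o(n^{-1/4})$. Theorem \ref{th:neg} passes to every larger parameter set.
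\item Theorem \ref{th:neg} concerns the linear model \eqref{eq:lin}, whose information matches that of the mixture. It does not prevent particular problems from having the same risks in both models.
\item We do not know whether Theorem \ref{th:walsh} holds for $n\ll W<n^3$.
\item The map from the sample to the linear model acts coordinatewise on $U$. We do not know an efficient algorithm for the reverse map.
\end{itemize}

\appendix
\section{Technical Details}

Throughout, $n$ is large. The constants $c,C>0$ do not depend on $n$ or $\beta$. We write $\gamma_v$ for the centred normal density with variance $v$ in each coordinate, and $\mathbb I(\cdot\,;\cdot)$ for mutual information.

By (H.2), $s^2=o(n)$, $n\le W$ and $n^{-1/3}\le\sigma^2\le C$. Also $R_*\ge c$. If $M_n>0$ and $|\log M_n|=o(\log s)$, then
\begin{equation}\label{eq:slack}
\frac12\log\frac1{1-\rho+M_ns^{-1/2}}=(1+o(1))R_* .
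\end{equation}
Indeed, the left side is $R_*+o(1)$ when $1-\rho\ge s^{-1/4}$. Otherwise $R_*\ge\frac18\log s-1$, and the left side differs from $R_*$ by at most $|\log M_n|$. In particular,
\begin{equation}\label{eq:cap}
\tfrac12\log(1+\sigma^{-2})=\tfrac12\log\frac1{1-\rho_1}=(1+o(1))R_* .
\end{equation}

We first give three lemmas for the positive results. Let $\nu$ be a law as in Condition (B)(ii). Let $\psi$ be its cumulant generating function, and put $\nu_t(dz)=e^{tz-\psi(t)}\nu(dz)$. For real $a$, let $\pi_a$ be the density of $n^{-1/2}\sum_{i\le n}z_i+\sigma\xi_1$, where the $z_i$ are i.i.d.\ with law $\nu_{a/\sqrt n}$. Put $\Pi_b=\bigotimes_j\pi_{b_j}$. We use the identity
\begin{equation}\label{eq:tilt}
e^{b^TS}\gamma_{\sigma^2}(u-\sigma^2b-S)=e^{b^Tu-\sigma^2|b|^2/2}\,\gamma_{\sigma^2}(u-S).
\end{equation}

\begin{lemma}\label{lem:one}
One kernel sends $\Pi_b$ to $\mathcal N(\sqrt\rho\,b,I_W)$, and another sends $\mathcal N(b/\sqrt\rho,I_W)$ to $\Pi_b(\cdot-\sigma^2b)$, up to total variation errors $o(1)$. The kernels do not depend on $b$, and the errors are uniform over $s$-sparse $b\in\mathbb R^W$ with $|b|^2\le K$.
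\end{lemma}

Let $\tilde P_\beta$ be the law with $\mu$-density proportional to $e^f$. Let $Q_\beta$ be the law of $U$ in \eqref{eq:U} when the sample has law $\tilde P_\beta^n$. Define
\[
\mathrm{err}(\beta)=\TV(P_\beta^n,\tilde P_\beta^n)+\TV(Q_\beta,\Pi_b).
\]

\begin{lemma}\label{lem:red}
We have $\TV(P_\beta^n,\tilde P_\beta^n)^2\le Cn\int f^4d\mu$, and
\[
\max(\delta_n^+,\delta_n^-)\le\sup_{\beta\in\mathcal B}\mathrm{err}(\beta)+C\sqrt K\,\|\Psi^{1/2}-I_W\|+o(1).
\]
The kernels depend only on the $\varphi_j$, on $\nu$ and on $n,s,W,\rho$.
\end{lemma}

\begin{lemma}\label{lem:renyi}
Let a real variable $u$ have density $\pi$ and variance at most $C$. Suppose that its conditional density given a variable $\omega$ is at most $1/\sigma$, and put $\ell=\pi(u\mid\omega)/\pi(u)$. Let $T\ge\max(e,1/\sigma)$, $\tau>0$ and $t=\tau/\log T$. Then $P\{\pi(u)<T^{-3}\}\le CT^{-2}$ and
\[
E\big[\ell^t\,1\{\pi(u)\ge T^{-3}\}\big]\le\exp\{te^{5\tau}\,\mathbb I(\omega;u)\}.
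\]
\end{lemma}

\subsection*{Proof of Lemma \ref{lem:one}}

\emph{A local limit estimate.} Let $|a|\le n^{1/4}$. The law $\pi_a$ has mean $a+O(a^2/\sqrt n)$ and variance $v+O(|a|/\sqrt n)$.

The characteristic function of a standardized sum of $n$ i.i.d.\ variables with bounded standardized third absolute moment differs from $e^{-t^2/2}$ by at most $Cn^{-1/2}|t|^3e^{-t^2/3}$ for $|t|\le c\sqrt n$ \citep[Chapter V, Lemma 1]{Petrov75}. Larger $|t|$ are suppressed by the factor $e^{-\sigma^2t^2/2}$, since $\sigma^2n\ge n^{2/3}$. By Fourier inversion, $\pi_a$ is uniformly within $C/\sqrt n$ of the normal density with the same mean and variance. Both laws put mass $O(1/n)$ further than $\log n$ from the mean. Hence
\begin{equation}\label{eq:llt}
\TV(\pi_a,\mathcal N(a,v))\le C(\log n+a^2)/\sqrt n .
\end{equation}
These errors sum to $o(1)$ over the support of $b$.

Put $A=2\sqrt{\log W}$. By \eqref{eq:tilt},
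\[
\pi_0(va)=\pi_a(a)\exp\{n\psi(a/\sqrt n)-a^2-\sigma^2a^2/2\}.
\]
Since $n\psi(a/\sqrt n)=a^2/2+O(|a|^3/\sqrt n)$, both $\pi_0/\gamma_v$ and $\gamma_v/\pi_0$ are at least $1-\epsilon$ on $[-A\sqrt v,A\sqrt v]$, where $\epsilon=CA^3/\sqrt n$. By Chernoff's bound, both densities have mass at most $3W^{-2}$ outside this interval.

\emph{First correction.} Keep the input with probability $1-\epsilon$. Otherwise replace it by a draw from the density proportional to $(\gamma_v-(1-\epsilon)\pi_0)_+$. This kernel sends $\pi_0$ to $\gamma_v$ with error at most $\int(\gamma_v-(1-\epsilon)\pi_0)_-\le3W^{-2}$. It moves any law by at most $\epsilon$, and $s\epsilon\to0$.

Applied to every coordinate, it therefore sends $\Pi_b$ to $\mathcal N(b,vI_W)$ with error $o(1)$. With $\pi_0$ and $\gamma_v$ exchanged, it sends $\mathcal N(vb,vI_W)$ to $\Pi_b(\cdot-\sigma^2b)$ with error $o(1)$.

\emph{Second correction.} Let $\alpha=\sqrt{\rho/\rho_1}=1+O(s^{-1/2}/\log W)$, and define
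\[
F(y)=y+(\alpha-1)\,\mathrm{sign}(y)(|y|-A)_+ .
\]
This map moves $\mathcal N(0,1)$ by at most $2W^{-2}$. For any real $a$, write $F(a+x)=\alpha a+x+D(x)$. Then $|D(x)|\le(\alpha-1)(|x|+A)$ and $0\le D'\le\alpha-1$.

By a change of variables and Gaussian integration by parts, the Kullback--Leibler divergence of the law of $F(a+\xi_1)$ from $\mathcal N(\alpha a,1)$ equals
\[
E\big[\tfrac12D(\xi_1)^2+D'(\xi_1)-\log(1+D'(\xi_1))\big]\le C(\alpha-1)^2A^2\le\frac{C}{s\log W}.
\]
By Pinsker's inequality, applying $F$ coordinatewise multiplies an $s$-sparse Gaussian mean by $\alpha$, with error $o(1)$.

The two kernels are the compositions
\begin{gather*}
\Pi_b\to\mathcal N(b,vI_W)\to\mathcal N(\sqrt{\rho_1}\,b,I_W)\to\mathcal N(\sqrt\rho\,b,I_W),\\
\mathcal N(b/\sqrt\rho,I_W)\to\mathcal N(b/\sqrt{\rho_1},I_W)\to\mathcal N(vb,vI_W)\to\Pi_b(\cdot-\sigma^2b),
\end{gather*}
in which the middle arrows are rescalings. \qed

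\subsection*{Proof of Lemma \ref{lem:red}}

On $[-1,L]$ we have $|\sqrt{1+f}-e^{f/2}|\le Cf^2$. Also $\int e^fd\mu=1+O(\int f^2d\mu)$. So the squared Hellinger distance between $P_\beta$ and $\tilde P_\beta$ is at most $C\int f^4d\mu$, which gives the first claim.

After multiplication by $\sqrt m$, the observation in $\mathcal G_m$ has law $\mathcal N(\sqrt{m/n}\,\Psi^{1/2}b,I_W)$. Replacing $\Psi^{1/2}$ by $I_W$ costs at most $C\sqrt K\|\Psi^{1/2}-I_W\|$. To bound $\delta_n^+$, compute $U$ and apply the first kernel of Lemma \ref{lem:one}.

For $\delta_n^-$, note that $\tilde P_\beta^n$ has $\mu^n$-density proportional to $e^{b^TS}$. By \eqref{eq:tilt}, the conditional law of the sample given $U+\sigma^2b=u$ is proportional to $\gamma_{\sigma^2}(u-S(x))\,\mu^n(dx)$. This kernel does not depend on $\beta$, and it sends $Q_\beta(\cdot-\sigma^2b)$ exactly to $\tilde P_\beta^n$. Apply it after the second kernel of Lemma \ref{lem:one}. \qed

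\subsection*{Proof of Lemma \ref{lem:renyi}}

Chebyshev's inequality gives $P\{\pi(u)<T^{-3}\}\le2T\cdot T^{-3}+CT^{-2}$. Where $\pi(u)\ge T^{-3}$, we have $\ell\le T^4$. Comparing second derivatives shows that, for $0\le\ell\le T^4$,
\[
\ell^{1+t}\le1+(1+t)(\ell-1)+t(1+t)T^{4t}(\ell\log\ell-\ell+1).
\]
Integrate over $\{\pi(u)\ge T^{-3}\}$ against the product of the laws of $\omega$ and $u$. The left side gives the expectation in the lemma. The term $\ell-1$ integrates to zero for each $u$. The last bracket is non-negative, and its full integral is $\mathbb I(\omega;u)$. Finally, $(1+t)T^{4t}\le e^{5\tau}$. \qed

\subsection*{Proof of Theorem \ref{th:neg}}

In each model we build a vector that predicts the support. A successful transformation forces the two vectors to be close, and the sample has too few values for that.

After changing signs of the $\varphi_j$, we may assume that all $\lambda_j>0$. Fix a small $\tau\in(0,1/10)$, on which the constants $C$ may depend. Put
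\[
r=\sqrt\rho,\qquad\kappa=\tau^{3/2}/4,\qquad a=\kappa r,\qquad\Gamma=\kappa^2(1-\rho)/2,\qquad M=\log s .
\]
Write $\avg_j$ for $W^{-1}\sum_{j\le W}$. Let $J$ be a uniformly random subset of size $s$ of $\{1,\dots,W\}$, and let $b=a1_J$. By (A)(ii), this is a prior on $\mathcal B$. Maclaurin's inequality states that
\begin{equation}\label{eq:mac}
E\prod_{j\in J}w_j\le(\avg_jw_j)^s\qquad\text{for all fixed }w_1,\dots,w_W\ge0 .
\end{equation}

\emph{Step 1: three bounds for the prior.} For bounded $t$,
\begin{equation}\label{eq:prior}
E|b^T\Psi b-a^2s|\le C,\qquad nE\!\int|f|^3d\mu\le C\sqrt s,\qquad\avg_jEe^{t(\Psi b)_j}\le1+\frac{Cs}W .
\end{equation}
For the first two bounds we may replace $J$ by $s$ independent uniform indices, because these are distinct with probability at least $1/2$.

We have $\sum_k\Psi_{jk}^2\le L^2$ and $|\Psi\mathbf 1|\le L\sqrt W$. So the sum of the entries of $\Psi$ over pairs of different draws has second moment at most $C(s^2/W+s^3/W^2+s^4/W^2)\le C$. This gives the first bound.

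Next let $\bar f=Ef$, which takes values in $[-1,L]$. Then $n\int|\bar f|^3d\mu\le Ln\int\bar f^2d\mu\le Cs^2/W$. At each $x$, the Marcinkiewicz--Zygmund inequality gives $E|f-\bar f|^3\le C(s/n)^{3/2}\avg_j|\varphi_j|^3$. Since $s^2\le n$, the second bound follows.

Finally, \eqref{eq:mac} gives
\[
Ee^{t(\Psi b)_j}\le(\avg_ke^{ta\Psi_{jk}})^s\le\exp\{Cs(|(\Psi\mathbf 1)_j|+1)/W\}.
\]
The exponent is bounded because $s^2\le W$. Also $\avg_j|(\Psi\mathbf 1)_j|\le L$. This gives the third bound.

\emph{Step 2: the predictor in the mixture model.} Let $\mathcal L=\prod_i(1+f(X_i))$ be the likelihood ratio against $\beta=0$. On $[-1,L]$,
\[
|(1+f)\log(1+f)-f-f^2/2|\le C|f|^3,\qquad(1+f)\log^2(1+f)\le Cf^2 .
\]
Given $J$, the variable $\log\mathcal L$ thus has mean $b^T\Psi b/2+O(n\int|f|^3d\mu)$ and variance $O(s)$. By \eqref{eq:prior},
\begin{equation}\label{eq:loglik}
E|\log\mathcal L-a^2s/2|\le C\sqrt s .
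\end{equation}

Let $\bar S$ be the vector $S$ computed from $\bar X_1,\dots,\bar X_n$, so that $|\bar S_j-S_j|\le n^{-1/2}$. Define
\[
p_j=e^{a\bar S_j}\big/\avg_ke^{a\bar S_k}.
\]
The vector $p$ has average $1$ and takes at most $N^n$ values. A Taylor expansion, with $|\int f\varphi_j^2d\mu|\le C\sqrt{s/n}$, gives
\[
E(e^{aS_j}\mid J)=\Big(\int(1+f)e^{a\varphi_j/\sqrt n}d\mu\Big)^n\le\exp\{a(\Psi b)_j+a^2/2+C\sqrt{s/n}\}.
\]
Also $E(b^TS\mid J)=b^T\Psi b$. Jensen's inequality and \eqref{eq:prior} now yield
\[
E\sum_{j\in J}\log p_j\ge Eb^TS-s\log\avg_jEe^{aS_j}-C\ge a^2s/2-C\sqrt s .
\]

Hence $\Xi=\log\mathcal L-\sum_{j\in J}\log p_j$ satisfies $E\Xi\le C\sqrt s$. A change of measure to $\beta=0$ and \eqref{eq:mac} give $Ee^{-\Xi}\le1$. Therefore $E|\Xi|\le E\Xi+2\le C\sqrt s$. Together with \eqref{eq:loglik}, this shows that the event
\[
\Omega_1=\Big\{\log\mathcal L\le\frac{a^2s}2+M\sqrt s,\quad\sum_{j\in J}\log p_j\ge\frac{a^2s}2-M\sqrt s\Big\}
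\]
has probability tending to one.

\emph{Step 3: the predictor in the linear model.} The experiments $\mathcal G_{\rho n}$ and $\mathcal G_{n/\rho}$ amount to observing $Y=r'\Psi b+G$ with $G\sim\mathcal N(0,\Psi)$, where $r'=r$ and $r'=1/r$ respectively. Define
\[
\tilde p_j=\exp(\kappa Y_j-\kappa^2/2).
\]
Then
\[
\avg_j\tilde p_j\le\avg_je^{\kappa G_j-\kappa^2/2}+\avg_je^{\kappa G_j-\kappa^2/2}\,\big|e^{\kappa r'(\Psi b)_j}-1\big| .
\]
The first term has mean $1+O(1/n)$. Its variance is $O(1/W)$ by the Gaussian Poincar\'e inequality.

For the second term, Jensen's inequality and $\mathbf 1^T\Psi\mathbf 1\ge0$ give $\avg_jEe^{\kappa r'(\Psi b)_j}\ge1$. With \eqref{eq:prior}, this yields $\avg_jE(e^{\kappa r'(\Psi b)_j}-1)^2\le Cs/W$. So the second term has mean $O(\sqrt{s/W})=O(s^{-1/2})$.

Consequently, with probability tending to one,
\begin{equation}\label{eq:typ}
\avg_j\tilde p_j\le1+\frac M{\sqrt s},\quad|Y|^2\le2W,\quad|b^TY-r'a^2s|\le M\sqrt s,\quad|b^T\Psi b-a^2s|\le M\sqrt s .
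\end{equation}

\emph{Step 4: counting.} Put $D=e^{4\tau}(1-\rho+M^2/\sqrt s)$ and $k=\lceil(1-\tau)W\rceil$. Call $Y$ \emph{covered} if, for some possible value of $p$ and some set $H$ of $k$ coordinates,
\[
\sum_{j\in H}(\log p_j-\log\tilde p_j)^2\le\kappa^2DW .
\]
For fixed $p$ and $H$, this confines $Y_H$ to a ball of radius $\sqrt{DW}$. If $|Y|^2\le2W$, the other coordinates lie in a ball of radius $\sqrt{2W}$. A ball of radius $x$ in $\mathbb R^l$ has volume at most $(2\pi ex^2/l)^{l/2}$.

With probability tending to one, $G^T\Psi^{-1}G\ge(1-\tau)W$. On this event, the density of $Y$ given $J$ is at most $(2\pi e)^{-W/2}e^{\tau W/2}(\det\Psi)^{-1/2}$. Hence
\[
P(Y\text{ is covered})\le o(1)+N^n\binom Wk\Big(\frac{DW}k\Big)^{k/2}\Big(\frac{2W}{W-k}\Big)^{(W-k)/2}\frac{e^{\tau W/2}}{\sqrt{\det\Psi}} .
\]
By \eqref{eq:slack} and the hypothesis on $R$, the logarithm of the last term is at most
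\[
W\big\{(\tau-\eta+o(1))R_*+C_0\tau\log(1/\tau)\big\},
\]
where $C_0$ is an absolute constant. Since $R_*\ge c$, we can fix $\tau$ so that this tends to $-\infty$.

Let $\Omega_2$ be the event that \eqref{eq:typ} holds and $Y$ is not covered. Its probability tends to one.

\emph{Step 5: an uncovered vector is far from every $p$.} For $t\in\{\tau,1-\tau\}$, put
\[
d_j=(1-t)p_j+t\tilde p_j-p_j^{1-t}\tilde p_j^{\,t}\ge0 .
\]
Let $C_1$ be any constant. We claim that, for large $n$ and every possible $p$,
\begin{equation}\label{eq:far}
|Y|^2\le2W\text{ and }Y\text{ is not covered}\quad\Longrightarrow\quad\avg_jd_j\ge\tau\Gamma+C_1M/\sqrt s .
\end{equation}

Write $x_j=\log(p_j/\tilde p_j)$. Then $d_j=\tilde p_jF(x_j)$, where $F(x)=(1-t)e^x+t-e^{(1-t)x}$. We have $F(0)=0$ and $F'(x)/x\ge t(1-t)e^{-|x|}$. So whenever $\tilde p_j\ge e^{-\tau}$,
\[
d_j\ge\tfrac12\tau e^{-4\tau}\min(x_j^2,\tau^2).
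\]
An index with $\tilde p_j<e^{-\tau}$ has $Y_j^2>\tau^2/(4\kappa^2)=4/\tau$. There are at most $\tau W/2$ such indices, and we discard them.

Suppose that the conclusion of \eqref{eq:far} fails. Then $\sum\min(x_j^2,\tau^2)\le\kappa^2DW$ over the remaining indices. Since $D\le8$, at most $\tau W/2$ of them have $|x_j|>\tau$. At least $k$ indices are left, and they show that $Y$ is covered. This proves \eqref{eq:far}.

\emph{Step 6: conclusion.} Suppose that $\delta_n^+$ or $\delta_n^-$ stays below $1-c_0$ along a subsequence, with $c_0>0$. Draw $J$, draw the data of the source experiment, and apply a kernel with error at most $1-c_0$. This defines a joint law of $J$, the sample and $Y$, under which
\begin{equation}\label{eq:both}
P(\Omega_1\cap\Omega_2)\ge c_0-o(1).
\end{equation}

Let $\mathcal L_0$ be the likelihood ratio of the source against $\beta=0$. On $\Omega_1\cap\Omega_2$, the two cases are as follows.
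\begin{itemize}
\item If the source is the mixture, then $\mathcal L_0=\mathcal L$ and $\sum_{j\in J}\log\tilde p_j=a^2s/2-s\Gamma+O(M\sqrt s)$. We take $t=\tau$.
\item If the source is the linear model, then $\log\mathcal L_0=r'b^TY-r'^2b^T\Psi b/2$ and $\sum_{j\in J}\log\tilde p_j$ both equal $a^2s/2+s\Gamma+O(M\sqrt s)$. We take $t=1-\tau$.
\end{itemize}
In both cases there is a constant $C_2$ such that, on $\Omega_1\cap\Omega_2$,
\[
\mathcal L_0\le e^{\tau s\Gamma+C_2M\sqrt s}\prod_{j\in J}p_j^{1-t}\tilde p_j^{\,t}.
\]
On the same event, \eqref{eq:typ} and \eqref{eq:far} with $C_1=C_2+2$ give
\[
\avg_jp_j^{1-t}\tilde p_j^{\,t}\le1-\tau\Gamma-(C_2+1)M/\sqrt s .
\]

Call the last event $\Omega_3$; it does not involve $J$. Let $E_0$ denote expectation when the source data are drawn with $\beta=0$ and the same kernel is applied. Under $E_0$, the set $J$ is independent of $(p,\tilde p)$. By \eqref{eq:mac},
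\[
P(\Omega_1\cap\Omega_2)=E_0[\mathcal L_01_{\Omega_1\cap\Omega_2}]\le e^{\tau s\Gamma+C_2M\sqrt s}E_0\big[1_{\Omega_3}(\avg_jp_j^{1-t}\tilde p_j^{\,t})^s\big]\le e^{-M\sqrt s}.
\]
This contradicts \eqref{eq:both}. \qed

\subsection*{Proof of Corollary \ref{cor:torus}}

Each $g_j=h_j*q$ is $Ln^L$-Lipschitz for the maximum norm. By (A)(ii), each $\varphi_j$ is $Ln^{L+1/2}$-Lipschitz. Rounding to a grid of mesh at most $n^{-L-2}$ gives (A)(iii) with $\log N=O(d\log n)$. Thus $R=o(\log s)$. Since $W^{-1}\log\det\Psi\ge-\log L$, Theorem \ref{th:neg} applies with $\rho=1$. \qed

\subsection*{Proof of Theorem \ref{th:pos}}

Since $R\ge c$, (H.2) gives $\log N/\log^2W\to\infty$. The vectors $\varphi(x)=(\varphi_j(x))_{j\le W}$ at two points that are not neighbours are independent. Hence
\begin{equation}\label{eq:gram}
E\sum_{j,k}(\Psi-I_W)_{jk}^2\le CW^2/N_1 .
\end{equation}
By Lemma \ref{lem:red}, it suffices to prove that $\sup_\beta\mathrm{err}(\beta)\to0$ in probability. In Steps 1 and 2 we fix $\beta$, and all bounds are uniform in $\beta$.

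\emph{Step 1: no group of observations carries too much information.} Consider two laws for $(z_1,\dots,z_n,u)\in(\mathbb R^W)^{n+1}$.
\begin{itemize}
\item Under the \emph{reference} law, the $z_{ij}$ are i.i.d.\ with law $\nu$, and $u\sim\Pi_b$ is independent of them.
\item Under the \emph{planted} law, the $z_{ij}\sim\nu_{\theta_j}$ are independent, and $u=n^{-1/2}\sum_iz_i+\sigma\xi$.
\end{itemize}
With $\psi_*=\sum_j\psi(\theta_j)\ge0$, the density of the planted law with respect to the reference law is
\[
B=\prod_{i=1}^ne^{\theta^Tz_i-\psi_*}\cdot\frac{\gamma_{\sigma^2}(u-n^{-1/2}\sum_iz_i)}{\Pi_b(u)} .
\]
For $I\subset\{1,\dots,n\}$, let $B_I$ be the reference conditional expectation of $B$ given $(z_i)_{i\in I}$ and $u$. Thus $B_\emptyset=1$. We claim that the planted probability of
\[
\Omega=\big\{B_I\le(N_1/n^3)^{|I|}\text{ for all }I\big\}
\]
tends to one.

Under the planted law the coordinates $j$ are independent. Let $\ell_{I,j}$ be the ratio in Lemma \ref{lem:renyi} for $u_j$ and $\omega=(z_{ij})_{i\in I}$. By (H.1), $\theta^Tz_i\le L$, and so
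\[
B_I\le e^{L|I|}\prod_j\ell_{I,j}.
\]

Let $\mathbb I_j(k)=\mathbb I(z_{1j},\dots,z_{kj};u_j)$. By independence, its increments are $\mathbb I(z_{kj};u_j,z_{1j},\dots,z_{k-1,j})$. By exchangeability, these are non-decreasing in $k$. Therefore $\mathbb I_j(k)\le(k/n)\mathbb I_j(n)$.

The normal law maximizes entropy at a given variance, so $\mathbb I_j(n)\le\frac12\log(1+\psi''(\theta_j)/\sigma^2)$. Here $\psi''(\theta_j)=1+o(1)$. By \eqref{eq:cap} and the hypothesis on $R$,
\[
\sum_j\mathbb I_j(k)\le(1+o(1))\frac{k\log N}{1+\eta}.
\]

Fix $\tau>0$ with $e^{5\tau}<1+\eta$, and apply Lemma \ref{lem:renyi} with $T=W$. The event $\mathcal U=\{\pi_{b_j}(u_j)\ge W^{-3}\text{ for all }j\}$ has probability at least $1-C/W$. For $|I|=k\ge1$, Markov's inequality gives
\begin{align*}
P\{B_I>(N_1/n^3)^k,\ \mathcal U\}
&\le\exp\Big\{-\frac{\tau k}{\log W}\Big(\log\frac{N_1}{n^3}-L-\frac{e^{5\tau}+o(1)}{1+\eta}\log N\Big)\Big\}\\
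&\le e^{-ck\log N/\log W}\le n^{-2k}.
\end{align*}
The sum over non-empty $I$ is at most $(1+n^{-2})^n-1$, which proves the claim.

\emph{Step 2: a truncated second moment.} Call $x\in\mathcal X^n$ \emph{separated} if no two of its points are neighbours. The separated $x$ have $\mu^n$-measure at least $1-n^2/N_1$. Let $u\sim\Pi_b$ be independent of the dictionary, and put
\[
\Lambda=\int_{x\text{ separated}}(B1_\Omega)\big(\varphi(x_1),\dots,\varphi(x_n),u\big)\,\mu^n(dx).
\]
For separated $x$, the argument of $B1_\Omega$ has the reference law. So $E\Lambda\to1$ by Step 1.

Take separated $x$ and $x'$. Let $I$ be the set of $i$ for which $x_i'$ is a neighbour of some $x_l$. The vectors $\varphi(x_i')$, $i\notin I$, are independent of each other. They are also jointly independent of $u$, of the $\varphi(x_l)$ and of the $\varphi(x_i')$, $i\in I$.

In the factor belonging to $x'$, replace $\Omega$ by the single constraint on $B_I$ and integrate these vectors out. The result is at most $(N_1/n^3)^{|I|}$. The factor belonging to $x$ has mean at most $1$. For fixed $x$ and $x'\sim\mu^n$, the indices belong to $I$ independently, each with probability at most $n/N_1$. Therefore
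\[
E\Lambda^2\le\iint(N_1/n^3)^{|I|}\,\mu^n(dx)\mu^n(dx')\le(1+n^{-2})^n .
\]
It follows that $E(\Lambda-1)^2\to0$.

The density of $Q_\beta$ with respect to $\Pi_b$ is at least $\Lambda/(\int e^{f-\psi_*}d\mu)^n$. The integral in this denominator has mean $1$ and variance at most $e^{2L}/N_1$, so its $n$-th power tends to $1$ in probability. Hence $E\,\TV(Q_\beta,\Pi_b)\to0$.

By independence in $j$, we also have $nE\int f^4d\mu\le Cn|\theta|^4\le CK^2/n\to0$. Lemma \ref{lem:red} now gives $\sup_\beta E\,\mathrm{err}(\beta)\to0$.

\emph{Step 3: all weights at once.} Regard $\mathrm{err}(\beta)$ as a function of the $N$ independent vectors $(\zeta_{jz})_{j\le W}$. Changing one of them alters the dictionary only on $C_z$, and $\mu(C_z)\le1/N_1$. Since $f$ is bounded, $P_\beta$ and $\tilde P_\beta$ change by at most $C/N_1$ in total variation. The statistic $S$ is unchanged unless the sample meets $C_z$.

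So $\mathrm{err}(\beta)$ changes by at most $Cn/N_1$. The bounded difference inequality \citep{McDiarmid89} gives
\[
P\{\mathrm{err}(\beta)>E\,\mathrm{err}(\beta)+1/n\}\le\exp\{-cN_1^2/(n^4N)\}\le e^{-\sqrt N}.
\]
By (H.1), $\mathrm{err}$ is $Cn$-Lipschitz in $\beta$ for the $\ell_1$ norm. In this norm, $\mathcal B$ has an $n^{-2}$-net with at most $(3n^2)^W$ points. Since $W\log n=o(\sqrt N)$, a union bound finishes the proof. \qed

\subsection*{Proof of Theorem \ref{th:walsh}}

Here $\nu$ is the law of a random sign, and $\log N\ge cW/n\ge cn^2$.

\emph{Step 1: reduction to $\beta=0$.} With probability at least $1-(W+1)^s/N\to1$, any $s$ of the frequencies are linearly independent over $\mathbb F_2$. Then $\Psi=I_W$, and any $s$ of the $\varphi_j$ are independent signs under $\mu$. In particular, $n\int f^4d\mu\le3K^2/n$ and $\int e^fd\mu=e^{\psi_*}$.

By \eqref{eq:tilt}, the laws $Q_\beta(\cdot-\sigma^2b)$ and $\Pi_b(\cdot-\sigma^2b)$ arise from $Q_0$ and $\Pi_0$ through multiplication by the same function $\exp\{b^Tu-\sigma^2|b|^2/2-n\psi_*\}$. Its second moment is at most $e^{CK}$ under both $Q_0$ and $\Pi_0$. By the Cauchy--Schwarz inequality,
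\[
\TV(Q_\beta,\Pi_b)\le e^{CK}\,\TV(Q_0,\Pi_0)^{1/2}.
\]
The right side depends neither on $\beta$ nor on the error law. Since $K=o(\sqrt n)$, Lemma \ref{lem:red} and Markov's inequality reduce the theorem to the bound
\begin{equation}\label{eq:null}
E\,\TV(Q_0,\Pi_0)\le Ce^{-\sqrt n/2}.
\end{equation}

\emph{Step 2: the information in a subspace of parities.} Use the planted and reference laws of the previous proof, with $b=0$. For a subspace $V\subset\mathbb F_2^n$, let $\omega_{V,j}$ be the family of parities $\prod_iz_{ij}^{\alpha_i}$, $\alpha\in V$. Put $F(V)=\mathbb I(\omega_{V,j};u_j)$ under the planted law. We claim that
\begin{equation}\label{eq:slope}
\chi:=\max_{V\ne0}\frac{F(V)}{\dim V}\le(1+o(1))\frac{R_*}n .
\end{equation}
We use the classical maximal-slope argument of Harder and Narasimhan.

The quantity $F(V)$ equals $\dim V\cdot\log2$ minus the conditional entropy of $\omega_{V,j}$ given $u_j$. Submodularity of entropy gives
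\[
F(V+V')+F(V\cap V')\ge F(V)+F(V').
\]
Since $F\le\chi\dim$, the subspaces with $F(V)=\chi\dim V$ are closed under sums. The largest of them is therefore invariant under permutations of the $n$ coordinates. An invariant subspace that contains a non-constant vector contains all vectors of even weight. So this largest subspace either has dimension at least $n-1$ or is spanned by $(1,\dots,1)$.

In the first case, $\chi\le F(\mathbb F_2^n)/(n-1)\le\frac12\log(1+\sigma^{-2})/(n-1)$, and \eqref{eq:cap} applies.

In the second case, $\chi$ is the information between $u_j$ and the fair sign $\prod_iz_{ij}$. It is at most the total variation distance between the two conditional laws of $u_j$. That distance equals $\|\Delta^n\gamma_{\sigma^2}\|_1$, where
\[
\Delta g(u)=\tfrac12\{g(u-n^{-1/2})-g(u+n^{-1/2})\}.
\]
Now $\|\Delta g\|_1\le\min(\|g\|_1,n^{-1/2}\|g'\|_1)$. Using the second bound four times gives $\chi\le C(\sigma^2n)^{-2}\le Cn^{-4/3}$. This proves \eqref{eq:slope}.

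\emph{Step 3: a truncated second moment.} Let $B_V$ be the reference conditional expectation of $B$ given $(\omega_{V,j})_{j\le W}$ and $u$. It is the product over $j$ of the ratios in Lemma \ref{lem:renyi}. Put
\[
\Omega=\{B_V\le(N/8^n)^{\dim V}\text{ for all }V\}.
\]
Apply Lemma \ref{lem:renyi} with $T=e^{\sqrt n}$ and $e^{5\tau}<1+\eta$. By \eqref{eq:slope}, $W\chi\le(1+o(1))\log N/(1+\eta)$. There are at most $2^{nk}$ subspaces of dimension $k$. Markov's inequality therefore bounds the planted probability of $\Omega^c$ by
\[
CWe^{-2\sqrt n}+\sum_{k\ge1}2^{nk}e^{-ck\log N/\sqrt n}\le Ce^{-\sqrt n}.
\]

Define $\Lambda$ as before, integrating over linearly independent $(x_1,\dots,x_n)$. These have measure at least $1-2^n/N$, and for them $(\varphi_j(x_i))_{i,j}$ is an array of independent signs. Hence $E\Lambda\ge1-Ce^{-\sqrt n}$.

For two such tuples $x$ and $x'$, let
\[
V=\Big\{\alpha\in\mathbb F_2^n:\ \sum_i\alpha_ix_i'\in\mathrm{span}(x_1,\dots,x_n)\Big\}.
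\]
Given the array at $x$, the array at $x'$ is uniform subject to prescribed $V$-parities. So the conditional mean of the factor belonging to $x'$, given $u$ and the array at $x$, is at most $(N/8^n)^{\dim V}$. For uniform $x'$, the probability that $\dim V=k$ is at most $2^{nk}(2^n/N)^k$. Thus
\[
E\Lambda^2\le1+\sum_{k\ge1}2^{-nk},\qquad\text{and so}\qquad E(\Lambda-1)^2\le Ce^{-\sqrt n}.
\]
Since $dQ_0/d\Pi_0\ge\Lambda$, the bound \eqref{eq:null} follows. \qed

\subsection*{Proof of Corollary \ref{cor:sharp}}

For a random sign dictionary, $\varphi_j(x)$ is a Rademacher sum of unit variance whose law does not depend on $x$ or $j$. So Condition (B) holds with $C_z=z+\mathrm{supp}\,w$ and $L=2e^2$. The limits $0$ follow from Theorems \ref{th:pos} and \ref{th:walsh} and from \eqref{eq:rates}.

For the limits $1$, parts (ii) and (iii) of Condition (A) hold by assumption. For a sign dictionary, $N\ge W^7$ and \eqref{eq:gram} give $\|\Psi-I_W\|\le1/n$ with probability tending to one. Each $\int e^{|\varphi_j|}d\mu$ has mean at most $\sqrt L$ and variance at most $L/N_1$. So all of them are at most $L$ with probability tending to one. For a Fourier dictionary, $|\varphi_j|=1$, and $\Psi=I_W$ with probability tending to one.

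In both cases (A)(i) holds and $W^{-1}\log\det\Psi\to0$. Theorem \ref{th:neg} completes the proof. \qed

\end{document}
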